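\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\rej}{rej}
\DeclareMathOperator{\val}{val}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thr}{\mathsf{t}}
\newcommand{\opt}{\CVaR^*_{\thr}}

\title{Risk-aware Stochastic Shortest Path is EXPTIME-complete,\\ Even with Unit Costs and Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of minimizing the \emph{conditional value-at-risk} (CVaR) in \emph{stochastic shortest path} problems on \emph{Markov decision processes}.
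Meggendorfer (AAAI 2022) solved this problem in exponential time and conjectured that it is EXPTIME-complete.
We prove the conjecture in a strong form: it holds at every fixed rational risk threshold, even if each step costs $1$, all randomness comes from fair coins, and all policies are proper and share the same value-at-risk.
We also classify additive approximation.
With unit costs and a precision given in binary, it is PSPACE-complete.
With general costs, it remains EXPTIME-complete even for constant error.
\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes a system driven partly by a controller and partly by chance.
In the \emph{stochastic shortest path} (SSP) problem \cite{BT91}, the controller pays for each step until it arrives at a goal.
The least expected cost can be found in polynomial time.

A risk-averse controller cares more about the expensive runs.
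The \emph{conditional value-at-risk} (CVaR) expresses this by averaging over the worst $\thr$-fraction of outcomes only.
The main result of Meggendorfer \cite{M22} is that the optimal CVaR of an SSP can be computed exactly in exponential time.
That paper conjectures EXPTIME-completeness and names two obstacles.
Known lower bounds for finite horizons do not survive the SSP assumption that the goal can be reached almost surely.
Also, hardness of the underlying quantile, the \emph{value-at-risk} (VaR), would not by itself carry over to CVaR.

The first obstacle is most serious for unit costs.
There, only repeated chance events can keep a well-controlled run away from the goal for exponentially many steps.
The optimal CVaR then involves factors such as $(1-\delta)^H$ with exponential $H$, and these have exponentially many digits.
The outcome of a simulated computation is visible only exponentially far behind the binary point, whereas a reduction has to write down a bound of polynomial length.
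Our solution is to let the MDP \emph{compute the reciprocal of its own survival probability}, to exponentially many digits, so that the unwanted factor cancels.

\paragraph{Related Work}
Exponential-time algorithms for CVaR with non-negative weights are given in \cite{PB20,M22}.
With weights of both signs, the problem is Positivity-hard \cite{PB24}.
For the probability of staying within a budget, Haase and Kiefer \cite{HK15} prove PSPACE-hardness, and EXPTIME-completeness if Boolean combinations of budgets are allowed.
Their reductions use binary costs.

The closest lower bound is due to Balaji et al.\ \cite{BKNPS19}: deciding whether a first action is optimal for a binary horizon is EXPTIME-complete.
From them we take the view of an MDP as an iterated circuit, and the representation of signed data relative to an offset.
They compare two values with each other, so the offset may stay unknown.
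We compare one value with a short rational number, and therefore must control both the offset and the decay.
Iterated maps built from affine operations, minima and maxima also appear in recent lower bounds for linear constraint loops \cite{Loops26}.
Further ingredients are credited where they are used.

\paragraph{Contributions \& Novelty}
We strengthen the upper bound of \cite{M22} to the following classification, valid for every fixed rational $0<\thr<1$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & exact & additive error given in binary\\
\midrule
unit costs & EXPTIME-complete (Thm.~\ref{thm:main}) & PSPACE-complete (Thm.~\ref{thm:pspace})\\
general costs & EXPTIME-complete (Thm.~\ref{thm:main}) & EXPTIME-complete (Thm.~\ref{thm:total})\\
\bottomrule
\end{tabular}
\end{center}
To our knowledge, these lower bounds are new.
The main one is Theorem~\ref{thm:main}, whose hard MDP contain no numbers other than $0$, $\frac12$ and $1$.
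Its central tool is the cancellation in Lemma~\ref{lem:cancel}.
The only deep external result is a theorem on interactive proofs \cite{GKR15}, which is needed for Theorem~\ref{thm:total} alone.

\section{Preliminaries}

An MDP $(S,A,\hat s,\Delta,C)$ has finite sets of states $S$ and actions $A$, an initial state $\hat s$, rational transition probabilities $\Delta(s,a,s')$, and costs $C(s,a)\in\mathbb N_0$.
The actions available in $s$ are $A(s)$.
Numbers are encoded in binary.
A \emph{policy} $\pi$ may use the full history and randomization.

\paragraph{Stochastic Shortest Path (SSP)}
We are given a set of absorbing \emph{goal states}, and $R^\pi$ is the cost accumulated under $\pi$ until one of them is reached.
A policy is \emph{proper} if it reaches the goal almost surely from every state.
Costs are \emph{uniform} if every action outside the goal costs $1$.

\paragraph{Conditional Value-at-Risk (CVaR)}
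For $0<\thr<1$ and an integrable $\mathbb N_0$-valued $R$, let $v=\VaR_\thr(R)$ be the least $v\in\mathbb N_0$ with $\Pr[R>v]\le\thr$.
Then
\begin{equation}\label{eq:cvar}
\CVaR_\thr(R)=v+\tfrac1\thr\E[(R-v)^+]=\min_{n\in\mathbb N_0}\big(n+\tfrac1\thr\E[(R-n)^+]\big).
\end{equation}
The first expression rearranges the definition in \cite{M22}.
The second is the formula of Rockafellar and Uryasev \cite{RU02}.
It holds because passing from $n$ to $n+1$ changes the bracket by $1-\Pr[R>n]/\thr$.
If $\E[R]=\infty$, the CVaR is infinite.

\paragraph{Problem Statement}
Put $\opt=\inf_\pi\CVaR_\thr(R^\pi)$.
In \textbf{CVaR-SSP}, we are given an SSP and rationals $\thr$ and $c$, and ask whether $\opt\le c$.
In \textbf{Gap-CVaR-SSP}, we additionally receive a rational $\varepsilon>0$, and only have to distinguish $\opt\le c$ from $\opt\ge c+\varepsilon$.

\paragraph{Assumptions}
As in \cite{M22}, a proper policy exists, and exactly the actions in goal states are free.
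The least expected cost $e(s)$ from each state $s$ is then computable in polynomial time by linear programming \cite{BT91}.
We call an MDP \emph{simple} if costs are uniform, \emph{every} policy is proper, and each non-goal state has two (possibly equal) successors, between which either the controller or a fair coin decides.

\section{Hardness \& Uniform Costs}

We begin with the upper bounds that we want to match.
They follow from the usual recursion over the remaining budget \cite{BO11}, and the first is the result of \cite{M22}.
All proofs omitted from the main text are in the appendix.

\begin{lemma}\label{lem:upper}
\textbf{CVaR-SSP} is in EXPTIME.
For uniform costs, \textbf{Gap-CVaR-SSP} is in PSPACE.
\end{lemma}

\subsection{Networks}

Choices correspond to minima and coins to averages.
It is convenient to program with these two operations and to translate into MDP afterwards.

\begin{definition}
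A \emph{network} consists of a finite set $X$ of \emph{registers}, a dyadic vector $x_0\in[-1,1]^X$, and a map $F:\mathbb R^X\to\mathbb R^X$ given by an acyclic circuit with gates $\min(a,b)$ and $\avg(a,b)=(a+b)/2$.
Let $x_{n+1}=F(x_n)$.
For a register or gate $u$, we write $u(n)$ for its value when the circuit is evaluated on $x_n$.
\end{definition}

The map $F$ is non-expansive in the maximum norm and satisfies $F(a+bx)=a+bF(x)$ for scalars $a$ and $b\ge0$.
A register that copies itself provides any dyadic constant in $[-1,1]$.

We may also use convex combinations of $k$ values with $b$-bit dyadic weights.
Indeed, partition $[0,1)$ into $k$ intervals whose lengths are the weights, and recursively bisect each dyadic interval that meets more than one part.
Every bisection is an $\avg$ gate, and each of the $b$ levels needs fewer than $k$ of them.
Thanks to the constant $0$, the weights may sum to less than $1$.
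Read from the output towards the inputs, the same circuit samples a dyadic distribution with fair coins.
Finally, inserting gates $\avg(a,a)$ makes all paths from outputs to inputs have any common length that is at least the depth.

\subsection{Markov Decision Processes}

We let a run walk through the circuit repeatedly, stopping with probability $\delta$ before each round.
The controller has no influence on the number of rounds, which fixes the VaR.
It only influences the probability of one final delay.

We will use the series
\begin{equation}\label{eq:series}
(1-\delta)^{-H}=\sum_{k\ge0}\omega_k,\qquad
\omega_k=\binom{H+k-1}{k}\delta^k,\qquad
a_k:=\frac{\omega_k}{\omega_{k-1}}=\delta\,\frac{H+k-1}{k}\le\delta H .
\end{equation}
For $\delta H\le\frac12$, it approximates $(1-\delta)^{\pm H}$ to polynomially many bits in polynomial time.

\begin{lemma}\label{lem:embed}
Take a network with a register $o$, an integer $H\ge1$, and a power $\delta$ of $\frac12$ with $\delta(H+1)\le\min(1-\thr,\frac12)$.
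Put $\rho=1-\delta$ and $\mu=2\rho/\delta+\frac12$.
In polynomial time one can compute an integer $L\ge1$, a dyadic $q$ with $q\rho^H>\thr$, and a simple MDP in which every policy has VaR $L(2H+2)$ and
\[
\opt=L(2H+2)+\frac{Lq}{\thr}\,\rho^H\Big(\mu+\frac\delta8\,o(H)\Big).
\]
\end{lemma}

\begin{proof}
\underline{Construction}:
Choose a dyadic $q$ with
\begin{equation}\label{eq:q}
q\rho^H(1-\delta/4)\le\thr<q\rho^H .
\end{equation}
The admissible interval has length at least $\thr\delta/4$, so such a $q$ can be found using \eqref{eq:series}.
We have $q\le1$ because $\rho^H(1-\delta/4)\ge1-\delta(H+1)\ge\thr$.
Let $\beta=\frac12+\frac18(x_0-\rho x_1)\in[\frac14,\frac34]^X$.

The MDP has a state $s_u$ for each register $u$ and consists of the following acyclic \emph{phases}.
\begin{itemize}
\item \emph{Start} leads from $\hat s$ to $s_o$ with probability $q$, and otherwise to the goal.
\item \emph{Toss} leads from $s_u$ to the play phase of $u$ with probability $\rho$, to the wait phase with probability $\delta\beta(u)$, and otherwise to the goal.
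\item \emph{Play} follows the circuit from the output for $u$ to some input $u'$ and ends in $s_{u'}$. The controller decides at $\min$ gates and a coin at $\avg$ gates.
\item \emph{Wait} leads to the goal.
\end{itemize}
All probabilities are dyadic, so fair coins suffice.
We pad every phase to exactly $L$ steps, where $L$ is any upper bound on their depths.
Every policy is proper.

Let $N$ be the number of play phases, and let $B\in\{0,1\}$ indicate whether the wait phase occurs.
From any $s_u$ and under any policy, $\Pr[N\ge n]=\rho^n$.
The total cost is $R=L(2+2N+B)$ if the start phase leads to $s_o$, and $R=L$ otherwise.

\underline{VaR}:
Put $v=L(2H+2)$.
Every policy has $\Pr[R\ge v]=q\rho^H$.
Since $\beta\le\frac34$, it also has $\Pr[R=v]\ge q\rho^H\delta/4$.
By \eqref{eq:q}, its VaR is $v$.

\underline{CVaR}:
Let $V_n(u)$ be the infimum of $\Pr[N\ge n,\,B=1]$ over all policies starting in $s_u$.
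The Bellman equations are
\[
V_0=\delta\beta+\rho F(V_0),\qquad V_{n+1}=\rho F(V_n).
\]
The vectors $y_n=\frac12+\frac\delta8x_n$ satisfy $y_{n+1}=F(y_n)$, and $\beta$ was chosen so that $y_0=\delta\beta+\rho F(y_0)$.
As $\rho F$ is a contraction, $V_0=y_0$, and hence $V_n=\rho^ny_n$.
From $s_o$, every policy has $\E[(N-H)^+]=\rho^H\rho/\delta$.
Thus
\[
\inf_\pi\E[(R^\pi-v)^+]=Lq\big(2\rho^H\rho/\delta+V_H(o)\big),
\]
and \eqref{eq:cvar} gives the claim.
\end{proof}

\subsection{Simulating Machines}

Next, we need a network that performs an exponentially long computation.
We store a queue in the digits of a number $z$, in the manner of Siegelmann and Sontag \cite{SS95}.
Removing the leading digit is not a concave operation, while every network is concave.
We compensate by adding a multiple of $z^2$ to all registers.
This offset is reproduced exactly in each step, so it is always known.
(A related identity writes a parabola as a sum of iterated tent maps, see \cite{Y17}.)

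\begin{lemma}\label{lem:machine}
Fix a language $\Lambda$ in EXPTIME.
Given an input $I$, one can compute in polynomial time an integer $T\ge1$ and a network with a register $r$ such that
\begin{itemize}
\item if $I\notin\Lambda$, then $r(n)=0$ for all $n$, and
\item if $I\in\Lambda$, then $r(n)\le-2^{-16T}$ for all $n\ge T$.
\end{itemize}
\end{lemma}

Lemmas~\ref{lem:embed} and~\ref{lem:machine} do not yet give a reduction.
The bound $c$ would have to match a multiple of $\rho^H$ to about $16T$ digits, and $T$ is exponential.

\subsection{Clocks \& Memory}

The values in the machine simulation shrink in every round.
To cancel $\rho^H$, we need values that are still of size $2^{-\mathrm{poly}}$ after exponentially many rounds.
Two gadgets make this possible.
The first supplies any efficiently computable function of the current time.

\begin{lemma}\label{lem:signal}
There is a polynomial $p$ with the following property.
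Let $H=2^h$, and let a Boolean circuit of size at most $J$, where $J\ge h$, map each $0\le n<H$ to fixed-point binary numbers $\varphi_1(n),\varphi_2(n),\ldots\in[-1,1]$.
Put $\gamma=2^{-p(J)}$.
In time polynomial in $J$, one can construct a network with gates whose values are $\gamma\varphi_i(n)$ for $0\le n<H$.
\end{lemma}

\begin{proof}
We use cycles of prime length, as in \cite{SM73}.
For each of the first $h$ primes $\ell$, a cycle of $\ell$ registers holds the indicator vector of $n\bmod\ell$, and a second cycle holds its complement.
By Chinese remaindering, a Boolean circuit of polynomial size computes from these registers the bits of $n$, and then those of $(\varphi_i(n)+1)/4\in[0,\frac12]$.
Move all negations to the inputs, where the complements are available.
Arrange the circuit in exactly $D=p(J)-3$ layers, for a sufficiently large polynomial $p$.

In layer $j$, represent false by $0$ and true by $2^{-j}$.
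Conjunction is then $\avg(\min(a,b),0)$, and disjunction is $\min(\avg(a,b),2^{-j})$.
Weighting the output bits by their place values gives $2^{-D}(\varphi_i(n)+1)/4$.
Its average with the constant $-2^{-D}/4$ is $\gamma\varphi_i(n)$.
\end{proof}

We call these gates \emph{signals}.
The second gadget is a memory cell.
A running minimum keeps its value without loss, but can only decrease.
We make it rewritable by subtracting a growing time stamp when writing, and adding the stamp back when reading.

Let $\mathcal W\subseteq\{0,\dots,H-1\}$ be a set of \emph{write times}.
Let $\tau(n)$ be the last write time strictly before $n$, or $-1$ if there is none.
Suppose that we have signals for $\varphi(n)=-[n\in\mathcal W]\,(n+1)/H$ and $\varphi'(n)=(\tau(n)+1)/H$, where $[\cdot]$ denotes an indicator.
The \emph{cell} for a gate $v$ consists of a register $m$ with $m(0)=0$ and a gate $\hat v$, given by
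\[
m(n+1)=\min\Big(m(n),\ \frac{v(n)}{2H}+\frac{\gamma\varphi(n)}2\Big),\qquad
\hat v(n)=\frac{m(n)}2+\frac{\gamma\varphi'(n)}4 .
\]
Note that $\hat v(n)$ does not depend on $v(n)$, so it may be used to compute $v(n)$.

\begin{lemma}\label{lem:cell}
If $n<H$ and $0\le v(n')\le\gamma$ for all $0\le n'<n$, then $\hat v(n)=v(\tau(n))/(4H)$, where $v(-1):=0$.
\end{lemma}

\begin{proof}
It suffices to show $2H\,m(n)=v(\tau(n))-\gamma(\tau(n)+1)$, which holds for $n=0$.
If it holds for $n$, then $-\gamma n\le2H\,m(n)\le0$.
For $n\notin\mathcal W$, the second argument of the minimum is non-negative, so $m$ is unchanged.
For $n\in\mathcal W$, it is $(v(n)-\gamma(n+1))/(2H)\le-\gamma n/(2H)$, so it becomes the new value.
\end{proof}

\subsection{Cancelling the Decay}

We now evaluate the tail of the series \eqref{eq:series} inside a network by Horner's rule.
Each Horner step multiplies a stored number by $a_k$, whose binary digits arrive one per round as a signal.
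Passing through the cell loses a factor $4H$, and a network cannot amplify.
However, $a_k$ is much smaller than $1/(4H)$, so the loss can be absorbed into the multiplier.
The first polynomially many terms of the series are too large to be produced in this way.
Their sum $Q$ is a short rational number, which we can put into the bound $c$ instead.

\begin{lemma}\label{lem:cancel}
Let $K$ be a sufficiently large power of two, $H=K^2$, $\delta=H^{-3}$ and $\rho=1-\delta$.
Let $0<M\le H^7$ be rational.
In time polynomial in $\log K$ and the length of $M$, one can compute a rational $Q\ge1$ and a network with a register $f$ such that
\[
\big|f(H)-M\big(\rho^{-H}/Q-1\big)\big|\le9\cdot2^{-K}.
\]
\end{lemma}

\begin{proof}
In the notation of \eqref{eq:series}, we have $a_k\le H^{-2}$.
The numbers $Y_k=\sum_{j\ge k}\omega_j/\omega_k$ therefore lie in $[1,2]$, and they satisfy $Y_{k-1}=1+a_kY_k$.
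For a cutoff $1\le k_0\le K$, put $Q=\sum_{k<k_0}\omega_k$.
The number to be approximated is then $M\omega_{k_0}Y_{k_0}/Q$.

\underline{Parameters}:
Divide time into $K$ blocks, writing $n=iK+j$ with $0\le i,j<K$.
Put $k(i)=k_0+K-1-i$, and let $b(n)$ be the $(K-j)$-th binary digit after the point of $8Ha_{k(i)}<1$.
The $l$-th digit of a fraction $d/d'$ is $1$ exactly if $(2^ld\bmod2d')\ge d'$.
So $b(n)$ is computable from $n$ and $k_0$ in time polynomial in $\log K$, by repeated squaring.
The write times are the $n$ with $n\equiv-1\pmod K$.

Lemma~\ref{lem:signal} provides $\gamma b(n)$ and the two signals of the cell.
The size bound $J$ can be chosen uniformly for all $k_0\le K$, so $\gamma$ \emph{does not depend on $k_0$}.
We may thus set
\[
k_0=\log_2(16H^8/\gamma),\qquad \alpha=\frac{16HM\omega_{k_0}}{\gamma Q}.
\]
This $k_0$ is polynomial in $\log K$, hence at most $K$ for large $K$.
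Both $Q$ and $\alpha$ can be computed exactly in polynomial time.
Since $\omega_{k_0}\le2^{-k_0}$, we have $\alpha\le1$.

\underline{Horner's rule}:
Introduce a register $z$ with $z(0)=0$ and a gate $v$ with its cell, where
\[
z(n+1)=v(n)=\tfrac12z(n)+\tfrac14\min\big(\hat v(n),\gamma b(n)\big)+\tfrac14\cdot\tfrac\gamma2 .
\]
By induction and Lemma~\ref{lem:cell}, $z$ and $v$ stay in $[0,\gamma]$, and $\hat v(n)=z(iK)/(4H)$ throughout block $i$.
In particular, the minimum equals $b(n)\hat v(n)$.
Unrolling one block gives
\[
z((i+1)K)=2^{-K}z(iK)+(1-2^{-K})\frac\gamma4+\tilde a_i\,z(iK),\qquad
\tilde a_i=\frac1{8H}\sum_{j=0}^{K-1}\frac{b(iK+j)}{2^{K-j}} .
\]
By the choice of $b$, we have $|\tilde a_i-a_{k(i)}|\le2^{-K}$.
The errors $E_i=|z(iK)-\frac\gamma4Y_{k(i)}|$ thus satisfy $E_0\le1$ and $E_{i+1}\le\frac12E_i+3\cdot2^{-K}$, whence $E_{K-1}\le8\cdot2^{-K}$.
So during the last block, $\hat v$ has a constant value $v^*$ with
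\[
\big|v^*-\gamma Y_{k_0}/(16H)\big|\le8\cdot2^{-K}.
\]

\underline{Scaling}:
Write $\alpha=\alpha_1/\alpha_2$ with positive integers, and choose $l$ with $2^{l-1}<\alpha_2\le2^l$.
Let $f(0)=0$ and
\[
f(n+1)=(1-\alpha_22^{-l})\,f(n)+\alpha_12^{-l}\,\hat v(n).
\]
The weights are dyadic and sum to at most $1$.
No new signal is needed, so $\gamma$ is unaffected.
Each of the $K$ rounds of the last block at least halves the distance from $f$ to $\alpha v^*$, which is initially at most $1$.
Hence $|f(H)-\alpha v^*|\le2^{-K}$.
As $\alpha\le1$ and $\alpha\gamma Y_{k_0}/(16H)=M\omega_{k_0}Y_{k_0}/Q$, the claim follows.
\end{proof}

We can now assemble the main result.

\begin{theorem}\label{thm:main}
For every fixed rational $0<\thr<1$, \textbf{CVaR-SSP} is EXPTIME-complete under polynomial-time many-one reductions.
Hardness holds for simple MDP in which all policies have the same VaR.
\end{theorem}

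\begin{proof}
Membership is Lemma~\ref{lem:upper}.
For hardness, take $\Lambda$, $I$, $T$ and $r$ from Lemma~\ref{lem:machine}.
Let $K\ge128T$ be the least power of two for which Lemmas~\ref{lem:embed} and~\ref{lem:cancel} apply with $H=K^2$ and $\delta=H^{-3}$.
Obtain $Q$ and $f$ from Lemma~\ref{lem:cancel} for $M=32\mu/\delta\le64H^6\le H^7$.

To create a margin, add a register $g$ with $g(0)=1$ and $g(n+1)=(1-\frac1{4K})g(n)$.
Since $(1-\frac1{4K})^{4K}\in[\frac14,\frac12]$, we have
\[
2^{-K/2}\le g(H)\le2^{-K/4}.
\]
Run the three networks side by side.
By combining their outputs and initial values, add a register $o$ with $o(n)=\frac14(f(n)+r(n)+g(n))$ for all $n$.
Apply Lemma~\ref{lem:embed} and put
\[
c=L(2H+2)+\frac{Lq\mu}{\thr Q}.
\]
All of this takes polynomial time.

Write $f(H)=M(\rho^{-H}/Q-1)+\mathit{err}$, where $|\mathit{err}|\le9\cdot2^{-K}$.
Then
\[
\rho^H\Big(\mu+\frac\delta8o(H)\Big)
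=\rho^H\mu\Big(1+\frac{f(H)+r(H)+g(H)}M\Big)
=\frac\mu Q+\frac{\rho^H\mu}M\big(\mathit{err}+r(H)+g(H)\big).
\]
So $\opt-c$ has the same sign as $\mathit{err}+r(H)+g(H)$.
If $I\notin\Lambda$, this sum is at least $2^{-K/2}-9\cdot2^{-K}>0$.
If $I\in\Lambda$, it is at most $9\cdot2^{-K}+2^{-K/4}-2^{-16T}$, which is negative because $K/4\ge32T$.
\end{proof}

\begin{remark}
Both cases are strict, so the question $\opt<c$ is equally hard.
The reduction knows the VaR, so supplying it with the input does not help.
The binary encoding of $c$ is necessary: only $n\le c$ matters in \eqref{eq:cvar}, and for polynomially bounded $c$ the recursion behind Lemma~\ref{lem:upper} takes polynomial time.
\end{remark}

\subsection{Approximation}

In the proof above, $\opt$ is doubly exponentially close to $c$.
By Lemma~\ref{lem:upper}, no such reduction can achieve a gap of $2^{-\mathrm{poly}}$ with uniform costs, unless PSPACE equals EXPTIME.
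Our gadgets show that the PSPACE bound is tight as well.

\begin{theorem}\label{thm:pspace}
For every fixed rational $0<\thr<1$, \textbf{Gap-CVaR-SSP} with uniform costs is PSPACE-complete.
Hardness holds for simple MDP.
\end{theorem}

\subsection{Total Cost}

With binary costs, a single transition can skip exponentially many rounds.
A network may then consult values from the distant past, and the time index can hold the memory of a machine, as the counter does in countdown games \cite{JSL08}.
We use this to simulate the verifier of an interactive proof.
Its constant soundness gap becomes a gap of $2^{-\mathrm{poly}}$ in the CVaR, which we enlarge by scaling the costs.

\begin{theorem}\label{thm:total}
For every fixed rational $0<\thr<1$, \textbf{Gap-CVaR-SSP} is EXPTIME-complete.
Hardness holds for $\varepsilon=1$ and MDP in which all policies are proper.
\end{theorem}

Scaling once more shows that approximating $\opt$ within any fixed additive error is EXPTIME-hard.

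\section{Conclusion}

Optimizing the CVaR of a stochastic shortest path is EXPTIME-complete, and so admits no polynomial-time algorithm.
Large costs, small transition probabilities, extreme thresholds and the search for the VaR are all unnecessary for this.
The encoding of costs does matter for additive approximation, which is PSPACE-complete for uniform costs and EXPTIME-complete in general.
Our constructions depend on the controller's choices, and they leave open the exact complexity for Markov chains.

\appendix
\section{Technical Appendix}

\subsection{Proofs -- Uniform Costs}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $W_n(s)$ be the infimum of $\E[(R^\pi-n)^+]$ when starting in $s$.
For $n\le0$, we have $W_n(s)=e(s)-n$.
For $n>0$, $W_n$ vanishes on the goal, and elsewhere
\[
W_n(s)=\min_{a\in A(s)}\sum_{s'}\Delta(s,a,s')\,W_{n-C(s,a)}(s').
\]
By \eqref{eq:cvar}, $\opt=\min_n(n+W_n(\hat s)/\thr)$.
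Comparison with $n=0$ shows that it suffices to consider $n\le n_{\max}=\lceil e(\hat s)/\thr\rceil$, which is at most exponential.
Let $d_0$ and $d$ be common denominators of $e$ and $\Delta$, respectively.
Then $d_0d^n$ is a common denominator of $W_n$, so exact evaluation takes exponential time.

For uniform costs, $W_n$ depends only on $W_{n-1}$, through a non-expansive map.
Round each step with error at most $\varepsilon\thr/(3(n_{\max}+1))$.
This yields $\opt$ within $\varepsilon/3$ and uses polynomial space.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
\underline{Queue machines}:
A queue machine has finitely many control states and a non-empty queue over $\{-1,1\}$.
In each step it removes the first letter $\sigma$.
Depending on $\sigma$ and its state $j$, it then appends one or two letters and changes state.

Such machines simulate one-tape Turing machines with polynomial overhead.
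The configuration, with an end marker, is stored cyclically in binary blocks of equal length.
The control buffers a constant number of blocks and writes one block while reading the next, applying the local transition rule.
Once per sweep, it writes two blocks while reading one, to add a blank cell.
Hence there is a fixed, never halting queue machine with a state $\mathrm{acc}$, and an initial queue and a number $T$ computable from $I$ in polynomial time, such that $\mathrm{acc}$ is visited before time $T$ if $I\in\Lambda$, and never otherwise.

\underline{Encoding}:
Let $\lambda=256$ and $\val(w_0w_1\dots)=\sum_iw_i\lambda^{-i}$.
For a configuration with queue $w$, put $z=\val(w)$ and $\theta=\lambda^{-|w|}$.
Then $|z-w_0|\le2/\lambda$, $|z|\le2$ and $\theta\le1/\lambda$.
Let $\chi_j\in\{0,1\}$ indicate whether the state is $j$, and define
\[
y=\big(1,\ z,\ \theta,\ \theta z,\ \theta^2,\ (\chi_j)_j\big).
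\]
For each coordinate $i$ we use two registers $u_{i,+}$ and $u_{i,-}$, with the invariant
\begin{equation}\label{eq:inv}
u_{i,\pm}(n)=\tfrac14\lambda^{-2n}\big(z^2/32\pm y_i\big),
\end{equation}
where $z$ and $y$ refer to the configuration at time $n$.
The initial values are dyadic, have polynomial length, and lie in $[-1,1]$.

The \emph{norm} of a linear form in $y$ is the sum of the absolute values of its coefficients.
If $\Phi$ has dyadic coefficients and norm at most $1$, then $\frac14\lambda^{-2n}(z^2/32+\Phi(y))$ is a fixed convex combination of the registers.
To see this, put the absolute value of each coefficient on the register with the matching sign, and split the remaining weight evenly between $u_{1,+}$ and $u_{1,-}$.

\underline{One step}:
Consider a guess $(j,\sigma)$ of the state and the first letter.
Suppose that its rule appends a word of length $l\in\{1,2\}$ and value $a$, so $|a|\le2$.
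Let $\tilde y$ be the vector formed from the rule's next state and from
\[
\tilde z=\lambda(z-\sigma+a\theta),\qquad\tilde\theta=\lambda^{1-l}\theta.
\]
For the correct guess, $\tilde y$ encodes the next configuration.
For every guess, the first five coordinates of $\lambda^{-2}\tilde y$ are
\[
\lambda^{-2},\quad\lambda^{-1}(z-\sigma+a\theta),\quad\lambda^{-1-l}\theta,\quad
\lambda^{-l}(\theta z-\sigma\theta+a\theta^2),\quad\lambda^{-2l}\theta^2,
\]
and the others are $0$ or $\lambda^{-2}$.
Each is a linear form in $y$ of norm at most $4/\lambda$, and so has absolute value at most $8/\lambda$.
Moreover,
\[
D:=\lambda^{-2}\tilde z^2-z^2=1-2\sigma z+2a\theta z-2\sigma a\theta+a^2\theta^2
\]
is a linear form in $y$ of norm at most $15$, and $|D-(1-2\sigma w_0)|\le20/\lambda$.

For the register $u_{i,\pm}$, define
\[
\Phi_{j,\sigma}=D/32\pm\lambda^{-2}\tilde y_i+(1-\chi_j)/4 .
\]
Its norm is at most $\frac{15}{32}+\frac4\lambda+\frac12<1$.
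We update $u_{i,\pm}$ to the minimum, over all guesses, of the convex combinations belonging to $\Phi_{j,\sigma}$.

The value of $\Phi_{j,\sigma}$ is within $9/\lambda<\frac1{16}$ of $(1-2\sigma w_0)/32+(1-\chi_j)/4$.
The latter is $-\frac1{32}$ for the correct guess and at least $\frac3{32}$ for every other guess.
So the correct guess attains the minimum, and the new value is
\[
\tfrac14\lambda^{-2n}\big((z^2+D)/32\pm\lambda^{-2}\tilde y_i\big)
=\tfrac14\lambda^{-2(n+1)}\big(\tilde z^2/32\pm\tilde y_i\big).
\]
This proves \eqref{eq:inv}.

\underline{Output}:
Let $u$ be the register holding $\frac14\lambda^{-2n}(z^2/32-\chi_{\mathrm{acc}})$.
It is non-negative outside $\mathrm{acc}$, and at most $-2^{-16n-3}$ in $\mathrm{acc}$.
The register with $r(0)=0$ and $r(n+1)=\min(r(n),u(n))$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Membership is Lemma~\ref{lem:upper}.

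\underline{Network}:
Take a quantified Boolean formula $\mathsf Q_hb_h\cdots\mathsf Q_1b_1\,\psi$ and put $H=2^h$.
Identify $n<H$ with the assignment given by its bits, where $b_1$ is least significant.
As in games against nature \cite{P85}, averages will play the role of universal quantifiers.

Let $v_0(n)=\gamma\,[n\text{ falsifies }\psi]$ be a signal.
For $i=1,\dots,h$, attach to $v_{i-1}$ a cell with write times $n\equiv2^{i-1}-1\pmod{2^i}$.
Put $v_i=\min(v_{i-1},\hat v_{i-1})$ if $\mathsf Q_i=\exists$, and $v_i=\avg(v_{i-1},\hat v_{i-1})$ otherwise.
One application of Lemma~\ref{lem:signal} provides all signals.
By Lemma~\ref{lem:cell}, all $v_i$ stay in $[0,\gamma]$, and for $n\equiv-1\pmod{2^i}$ we have
\[
\hat v_{i-1}(n)=v_{i-1}(n-2^{i-1})/(4H).
\]
The assignments $n$ and $n-2^{i-1}$ differ exactly in $b_i$.
By induction on $i$, for such $n$ we get $v_i(n)=0$ if $\mathsf Q_ib_i\cdots\mathsf Q_1b_1\,\psi$ holds under the higher bits of $n$, and $v_i(n)\ge\gamma(8H)^{-i}$ otherwise.
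Let $o(0)=0$ and $o(n+1)=v_h(n)$.
Then $o(H)=0$ for true formulas, and $o(H)\ge\eta:=\gamma(8H)^{-h}$ for false ones.

\underline{Gap}:
Apply Lemma~\ref{lem:embed} with the largest admissible $\delta$.
Put $\varepsilon=\delta\eta/32$ and $c_0=L(2H+2)+Lq\mu\rho^H/\thr$.
Since $q\rho^H>\thr$, we have $\opt=c_0$ if $o(H)=0$, and $\opt\ge c_0+4\varepsilon$ if $o(H)\ge\eta$.
Using \eqref{eq:series}, compute a rational $c\in[c_0+\varepsilon,c_0+2\varepsilon]$.
The two cases then give
\begin{equation}\label{eq:gap}
\opt\le c-\varepsilon\qquad\text{and}\qquad\opt\ge c+2\varepsilon,
\end{equation}
respectively.
\end{proof}

\subsection{Proofs -- Total Cost}

We use the following theorem of Goldwasser, Kalai and Rothblum \cite{GKR15}.
\emph{Every language in P has a public-coin interactive proof with perfect completeness and soundness error $\frac12$, whose verifier runs in polynomial time and logarithmic space.}
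As usual for space-bounded verifiers, coins and messages are read once.
By padding, every language in EXPTIME has such a proof with a verifier running in exponential time and polynomial space.

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Membership is Lemma~\ref{lem:upper}.
For hardness, fix $\Lambda$ in EXPTIME and an input $I$.

\underline{Verifier}:
Absorb $I$ and the head positions into the control of the verifier.
A configuration is then a pair $(j,z)$ of one of polynomially many control states and a memory content $0\le z<2^k$, with $k$ polynomial.
A non-halting state $j$ reads bit $i(j)$ of $z$.
Its value $\sigma$ determines two successors $(j_1,z+d_1)$ and $(j_2,z+d_2)$, where $j_1,j_2$ and $d_1,d_2\in\{0,\pm2^{i(j)}\}$ depend only on $(j,\sigma)$.
Either the prover or a coin chooses between them, and we set $\op_j=\min$ or $\op_j=\avg$ accordingly.
All computations from the initial configuration $(j_0,0)$ halt in fewer than $T$ steps, where $T$ is a power of two of polynomial length.

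Since the coins are public, the prover knows the configuration.
The least rejection probability $\rej(j,z)$ is therefore obtained by applying $\op_j$ to the values of the two successors.
We have $\rej(j_0,0)=0$ if $I\in\Lambda$, and $\rej(j_0,0)\ge\frac12$ otherwise.

\underline{Network}:
Put $P=2^{k+2}$, $H=PT$ and $\xi=1/(2T)$.
Use a register $u_j$ for each control state, with $u_j(n)=0$ for $n\le0$.
For $1\le n\le H$, let $u_j(n)=0$ if $j$ accepts, $u_j(n)=\xi\gamma$ if $j$ rejects, and otherwise
\[
u_j(n)=\min_{\sigma\in\{0,1\}}\Big((1-\xi)\op_j\big(u_{j_1}(n-P+d_1),\,u_{j_2}(n-P+d_2)\big)
+\xi\gamma\,[\text{bit $i(j)$ of $n$ is not }\sigma]\Big).
\]
The last term comes from a signal at time $n-1$.
A past value $u(n-P+d)$ is supplied by a \emph{delay line}, a chain of $P-d-1$ registers that start at $0$ and each copy their predecessor.
Apart from its polynomially many delay lines, the network has polynomial size.

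By induction, all $u_j(n)$ lie in $[0,\xi\gamma]$ and the correct $\sigma$ attains the minimum: it yields at most $\xi\gamma$, and the wrong one yields at least $\xi\gamma$.
Suppose that all computations from $(j,z)$ halt in fewer than $\tau$ steps and that $P\tau+z\le H$.
Induction on $\tau\ge1$ gives
\[
(1-\xi)^\tau\,\xi\gamma\rej(j,z)\le u_j(P\tau+z)\le\xi\gamma\rej(j,z).
\]
Let $o=u_{j_0}$.
Then $o(H)=0$ if $I\in\Lambda$, and $o(H)\ge\eta:=\xi\gamma/4$ otherwise.

Consider the MDP of Lemma~\ref{lem:embed} for this network, without constructing it.
Its phases have polynomial depth, so we may take a polynomial $L\ge k+5$.
Choosing $\delta$, $\varepsilon$ and $c$ as in the previous proof, we obtain \eqref{eq:gap}.

\underline{Compression}:
Cut each delay line into segments whose lengths are distinct powers of two $2^l$, so $l\le k+2$.
A segment offers no choices.
Its registers vanish at times $0$ and $1$, and so they all have $\beta=\frac12$.
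A run entering the segment traverses it with probability $\rho^{2^l}$, at cost $2^{l+1}L$.
Otherwise, it reaches the goal at cost $L(2N'+1+B)$, where $B$ is a fair bit and, independently, $\Pr[N'=n]$ is proportional to $\rho^n$ for $0\le n<2^l$.
Since $\rho^n$ factors over the bits of $n$, the bits of $N'$ are independent, and bit $i$ is set with probability $\rho^{2^i}/(1+\rho^{2^i})$.

We replace the segment by an entry state of cost $1$ with two branches.
The first is taken with probability $\rho^{2^l}$ and consists of one state of cost $2^{l+1}L-1$.
The second draws the bits of $N'$ and $B$ in $l+1$ layers of two states each.
These states cost $1$, plus $2^{i+1}L$ if they set bit $i$ of $N'$, or plus $L$ if they set $B$.
A last state of cost $L-l-2\ge1$ then leads to the goal.
This preserves the achievable cost distributions.
The resulting MDP has polynomially many states, and only its probabilities are still too long.

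\underline{Rounding}:
Using repeated squaring at polynomial precision, approximate each new distribution within total variation distance $\zeta\le\delta/2$.
Both before and after rounding, from any state and under any policy, the goal is reached within $4L$ steps with probability at least $\delta/2$.
So all policies are proper and take at most $U=8L/\delta$ steps in expectation.

Couple the runs of one policy in the two MDP.
They separate with probability at most $\zeta U$.
Afterwards, each incurs an expected cost of at most $UC_{\max}$, where $C_{\max}$ is the largest cost.
The total costs thus satisfy $\E|R-R'|\le2\zeta U^2C_{\max}$.
By \eqref{eq:cvar}, the optimal CVaR changes by at most $2\zeta U^2C_{\max}/\thr$, and a $\zeta$ of polynomial length makes this at most $\varepsilon$.

By \eqref{eq:gap}, the rounded MDP has $\opt\le c$ if $I\in\Lambda$, and $\opt\ge c+\varepsilon$ otherwise.
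It can be constructed directly in polynomial time.
Multiplying $c$ and all costs by the integer $1/\varepsilon$ gives a gap of $1$.
\end{proof}

\end{document}
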